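\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{assum}{Assumption}
\newtheorem{remark}{Remark}
\newenvironment{pf}{\noindent\textbf{Proof:} }{\hfill$\bullet$\par\medskip}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\Nodes}{\mathcal{V}}
\newcommand{\Edges}{\mathcal{E}}
\newcommand{\Inf}{\mathcal{I}}
\newcommand{\Pro}{\mathcal{P}}
\newcommand{\Free}{\mathcal{F}}
\newcommand{\Cost}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}

\begin{document}
\title{\huge Eliminating Discrete-time SIS Epidemics with a Limited Supply of Protection via Sampled Minimum Cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask how quickly a stochastic $SIS$ epidemic can be eliminated from a fully infected network when protective devices arrive at rate $B$ and can be stored. We show that on every graph the answer is governed by the \emph{uncontrolled} process: it is roughly the first time $T$, beyond the natural recovery time of the population, at which the probability of spontaneous extinction reaches $e^{-BT}$. We also give a polynomial-time controller, based on minimum cuts in simulated outbreaks. Its expected elimination time is within a factor $O(\kappa(1+R)\eps^{-1}\ln(4/\eps))$ of the best that any feedback policy achieves against a disease that is more severe by a relative margin $\eps$. Here $R$ bounds the expected number of exposures caused by one case, and $\kappa$ measures how far protection costs are from being proportional to transmission hazards. The factor does not otherwise depend on the graph, or on $B$. A similar guarantee holds for the infinite-horizon trade-off between resources and infection, uniformly in the trade-off weight. We assume one infected compartment and a short time step. Examples show that our characterization needs the margin, and that its dependence on $\eps$ is of optimal order.
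\end{abstract}

\section{Introduction} \label{sec:intro}

A disease that confers no immunity can persist in a population almost indefinitely, while the devices that interrupt its transmission are available only at a limited rate. It is therefore natural to ask how fast a given supply can eliminate the disease, and how that supply should be used. Much of the literature studies such questions for mean-field models (see \cite{Nowzari} for a review). For the stochastic process itself, they lead to Markov decision problems with $2^n$ states on a graph with $n$ nodes.

The strongest results we know of concern curing. It was shown in \cite{DOT14} that a curing budget of the order of the CutWidth of the graph, plus a degree term, gives fast extinction. It was shown in \cite{DOT17} that such a budget is necessary on bounded-degree graphs whose CutWidth is linear in $n$. Priority orders were analyzed in \cite{Scaman}, and a polynomial-time policy needing $O(\log^2 n)$ times more budget was given in \cite{Yi}. For interventions that block transmission, there are approximation algorithms for static problems, such as reducing the spectral radius \cite{Saha} or the size of a non-recurrent outbreak \cite{Babay}. Exact persistence exponents under reusable protection were recently found for household networks in a rare-event limit \cite{KM}.

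Our starting point is the work of Watkins and Pappas \cite{WP}, in which a controller protects susceptible nodes and pays for each of their contacts with infected nodes. Their aim was to balance fast elimination against the rate of resource use. Because dynamic programming is out of reach, they replaced the optimal cost-to-go by that of a rollout policy, and proved that the resulting one-step problem is submodular. This leaves open what the best achievable balance is, and whether a tractable controller can approach it.

\paragraph*{\textbf{Statement of Contributions}}
\emph{We determine the optimal elimination time on every graph and at every supply rate, up to a factor depending only on $R$, $\kappa$ and a margin $\eps$ in the severity of the disease, and we attain it in the same sense with a polynomial-time controller.} We work in the model of \cite{WP} with one infected compartment, a short time step, and costs within a factor $\kappa$ of the transmission hazards. Elimination times are measured from full infection, and unused supplies may be stored.

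Theorem \ref{thm:char} characterizes the optimal time through the probability of spontaneous extinction, and Theorem \ref{thm:alg} gives the controller. Theorem \ref{thm:weighted} treats the infinite-horizon problem that motivates \cite{WP}, with linear infection cost and any initial state. Theorem \ref{thm:most} removes the margin for most values of the severity, at a nearly logarithmic price. We use no mean-field approximation, and no assumption on the geometry of the graph or on the distance to the epidemic threshold.

Several ideas come from elsewhere. We use a graphical construction in the manner of Harris \cite{Harris}. Our flux is the boundary functional of Duminil-Copin and Tassion \cite{DCT}, and Lemma \ref{lem:exp} is an exponential-moment form of their differential inequality; see \cite{Diskin} for a recent related argument. Paying a constant factor in probability for each deleted edge is the sprinkling argument of \cite{ACCFR}. Log-probabilities are known to be value functions when the control cost is a relative entropy \cite{Todorov}. Clairvoyant lower bounds \cite{BSS} and planning on an inflated sample \cite{GPRS} are also established techniques. The new step is Lemma \ref{lem:sample}: after random thinning, a minimum cut fitted to one simulated outbreak yields a cheap protection schedule for an independent outbreak.

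\section{Problem Statement} \label{sec:problem}

This section fixes the setting. Section \ref{subsec:epidemic} describes the epidemic, Section \ref{subsec:actuation} the available actions, and Section \ref{subsec:opt} the two control problems.

\subsection{Epidemic Model} \label{subsec:epidemic}

Let $\Nodes$ be a set of $n$ nodes. For $i\neq j$, let $\lambda_{ij}\geq 0$ be the hazard of transmission from $j$ to $i$ in one step, and put $\lambda_{ii}=0$. Let $\Edges$ be the set of pairs with $\lambda_{ij}>0$. Symmetry is not required. Let $\delta>0$ be the recovery probability.

To compare nearby diseases, we introduce a \emph{severity} $s\in[0,1]$. Given the set $\Inf_t$ of infected nodes, all nodes update independently. An infected node becomes susceptible with probability $\delta_s\triangleq e^{-s}\delta$. An unprotected susceptible node $i$ becomes infected with probability
\begin{equation} \label{eq:infect}
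1-\exp\Big(-(1+s)\sum_{j\in\Inf_t}\lambda_{ij}\Big).
\end{equation}
At $s=0$, this is the model of \cite{WP} with one infected compartment and transmission probabilities $1-e^{-\lambda_{ij}}$. Note that $\delta/3\leq\delta_s\leq\delta$.

\begin{assum}[Short Time Step] \label{as:step}
We have $\delta\leq 1/3$, and $\Lambda_i\triangleq\sum_j\lambda_{ij}\leq 1$ for every node $i$.
\end{assum}

Any continuous-time $SIS$ model satisfies this assumption when it is discretized finely enough. Our bounds involve
\begin{equation*}
R\triangleq\max_{j}\frac{1}{\delta}\sum_i\lambda_{ij},
\end{equation*}
the largest expected number of exposures caused by one case at $s=0$. This number stays bounded as the time step shrinks.

\subsection{Actuation Model} \label{subsec:actuation}

At time $t$, the controller chooses a set $\Pro_t\subseteq\Nodes\setminus\Inf_t$, whose members stay susceptible at time $t+1$. As in \cite{WP}, this uses
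\begin{equation*}
\Cost_t\triangleq\sum_{i\in\Pro_t}\sum_{j\in\Inf_t}c_{ij}
\end{equation*}
units of resource. A \emph{policy} chooses $\Pro_t$ from the entire observed history, possibly at random.

\begin{assum}[Comparable Costs] \label{as:cost}
There is $\kappa\geq1$ such that $c_{ij}\leq\lambda_{ij}\leq\kappa c_{ij}$ for all $i,j$.
\end{assum}

The first inequality fixes the unit of resource. If each contact needs one device and carries the same risk, then both $c_{ij}$ and $\lambda_{ij}$ are proportional to the number of contacts, and $\kappa=1$. Assumptions \ref{as:step} and \ref{as:cost} are in force throughout.

\subsection{Optimal Control Problems} \label{subsec:opt}

Let $\tau\triangleq\min\{t:\Inf_t=\emptyset\}$, and fix a supply rate $B>0$. We call a policy \emph{feasible} if, with probability one,
\begin{equation} \label{eq:supply}
\Cost_0+\dots+\Cost_{t-1}\leq Bt\quad\text{for all }t\geq1.
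\end{equation}
Our first problem is to eliminate the disease as quickly as the supply permits. At severity $s$, its value is
\begin{equation} \label{prog:time}
T^*_s\triangleq\inf_{\pi\text{ feasible}}\bE_\pi[\tau\,|\,\Inf_0=\Nodes].
\end{equation}
Our second problem has no supply constraint. For $w>0$ and a nonempty $A\subseteq\Nodes$, its value is
\begin{equation} \label{prog:weighted}
V_s(A)\triangleq\inf_\pi\bE_\pi\Big[\sum_{t=0}^\infty(\Cost_t+w|\Inf_t|)\,\Big|\,\Inf_0=A\Big].
\end{equation}
In the notation of \cite{WP}, $w=(1-\mu)/\mu$.

\emph{We wish to know what determines the best achievable performance, and whether it can be approached without dynamic programming.} Throughout, $\eps>0$ is a margin with $s+\eps\leq1$, and
\begin{equation*}
\ell\triangleq\ln(4/\eps),\qquad\Gamma\triangleq\kappa(1+R)\ell/\eps.
\end{equation*}

\section{Control of $SIS$ by Cordons} \label{sec:control}

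Here we construct and analyze the controllers. Section \ref{subsec:math} introduces space-time cordons, and Section \ref{subsec:policy} turns them into policies. Section \ref{subsec:char} characterizes $T_s^*$. Section \ref{subsec:computing} shows how to compute good cordons, and Section \ref{subsec:perf} derives the performance guarantees.

\subsection{Mathematical Preliminaries} \label{subsec:math}

Fix a horizon $T\geq1$, a weight $w\geq0$ and a set $A\subseteq\Nodes$. The \emph{sites} are the pairs $(i,t)$ with $0\leq t\leq T$, together with a sink $\dagger$. The \emph{sources} are the sites $(i,0)$ with $i\in A$.

A \emph{link} $\nu$ has one or two tails, one head, and two parameters $a_\nu,\sigma_\nu$. For all $i\in\Nodes$, $(i,j)\in\Edges$ and $0\leq t<T$, we use the following links.
\begin{center}
\footnotesize
\setlength{\tabcolsep}{3pt}
\begin{tabular}{lllll}
\hline
type & tails & head & $a_\nu$ & $\sigma_\nu$\\
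\hline
contact & $(j,t),(i,t)$ & $(i,t+1)$ & $\lambda_{ij}$ & $\lambda_{ij}$\\
persistence & $(i,t)$ & $(i,t+1)$ & $\ln\frac1\delta-\Lambda_i$ & $1-\Lambda_i$\\
toll & $(i,t)$ & $\dagger$ & $w$ & $w$\\
toll & $(i,T)$ & $\dagger$ & $1$ & $1$\\
\hline
\end{tabular}
\end{center}
All parameters are non-negative by Assumption \ref{as:step}.

Each link independently carries labeled \emph{marks}. There are Poisson$(a_\nu)$ marks with label $0$, and the other labels form an independent Poisson process of rate $\sigma_\nu$ on $(0,1]$. Let $\omega_u$ be the set of marks with label at most $u$. A mark provides an arc from each tail of its link to the head, so any set of marks defines a directed graph on the sites.

The sites $(i,t)$ reachable from the sources in $\omega_s$ form the uncontrolled epidemic of severity $s$ started from $A$. Indeed, every link with head $(i,t+1)$ has $(i,t)$ as a tail, and the intensities $a_\nu+s\sigma_\nu$ of these links sum to $\ln(1/\delta_s)$. Hence an infected node recovers with probability $\delta_s$. If $(i,t)$ is not reached, then only the contact links from infected neighbors matter, which gives \eqref{eq:infect}. In particular, the uncontrolled epidemic is monotone in $s$ and in $A$. The toll links serve only to account for costs.

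\begin{defn}[Cordons and Flux] \label{def:cordon}
A \emph{cordon} is a set $Z$ of sites that contains $\dagger$ and no source. Let $Y(Z)$ be the set of sites reachable from the sources in $\omega_s$ using only links whose heads lie outside $Z$. Let $\Pi(Z)$ be the sum of $\sigma_\nu$ over all links with head in $Z$ and some tail in $Y(Z)$. The \emph{flux} of $Z$ is $\varphi_s(Z)\triangleq\bE[\Pi(Z)]$. If $Z$ is not a cordon, we set $\varphi_s(Z)=0$.
\end{defn}

For a set of marks $\omega$, let $Z(\omega)$ be the set of sites from which $\dagger$ can be reached, including $\dagger$ itself. As $u$ increases, $Z(\omega_u)$ grows. The next lemma says that it is unlikely to accumulate much flux before it absorbs a source.

\begin{lem}[Exponential Moment of the Flux] \label{lem:exp}
For $s<b\leq1$,
\begin{equation*}
\bE\Big[\ind_{\{Z(\omega_b)\text{ is a cordon}\}}\exp\int_s^b\varphi_s(Z(\omega_u))\,du\Big]\leq1.
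\end{equation*}
\end{lem}

\begin{pf}
Take an integer $m\geq 1$, and put $h=(b-s)/m$, $u_k=s+kh$, $Z_k=Z(\omega_{u_k})$ and $\Sigma=\sum_\nu\sigma_\nu$. Fix $k<m$ and cordons $z_0\subseteq\dots\subseteq z_k$, and condition on the event $\{Z_0=z_0,\dots,Z_k=z_k\}$.

We have $Z(\omega)=z$ if and only if every site of $z$ reaches $\dagger$ within $z$ and no arc enters $z$ from outside. So the conditioning involves only marks with labels at most $u_k$ on links with heads in $z_k$. Consequently $Y(z_k)$ and the marks with labels above $u_k$ keep their joint law, under which they are independent.

If a link counted in $\Pi(z_k)$ has a label in $(u_k,u_{k+1}]$, then $Z_{k+1}$ contains a source. The conditional probability that $Z_{k+1}$ is a cordon is therefore at most
\begin{align*}
\bE[e^{-h\Pi(z_k)}]&\leq1-h\varphi_s(z_k)+h^2\Sigma^2\\
&\leq\exp(-h\varphi_s(z_k)+h^2\Sigma^2).
\end{align*}
If $Z_k$ is not a cordon, then neither is $Z_{k+1}$. It follows that
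\begin{equation*}
\ind_{\{Z_k\text{ is a cordon}\}}\exp\Big(h\sum_{r<k}\varphi_s(Z_r)-kh^2\Sigma^2\Big)
\end{equation*}
is a supermartingale in $k$, with initial value at most $1$.

Take $k=m$ and let $m\to\infty$, so that $mh^2\to0$. Almost surely $u\mapsto Z(\omega_u)$ has finitely many jumps, so the Riemann sums converge to the integral. Fatou's lemma completes the proof.
\end{pf}

\subsection{From Cordons to Policies} \label{subsec:policy}

A cordon is read as a schedule: node $i$ should be healthy at time $t$ whenever $(i,t)\in Z$. We cannot cure a node that is still infected when its turn comes, so we protect its contacts until it recovers.

Formally, the \emph{cordon policy} maintains a set $\Free_t\subseteq\Inf_t$ of \emph{free} nodes, with $\Free_0=\Inf_0$. The other infected nodes are \emph{ringed}. For $t<T$ and each susceptible $i$, put
\begin{equation*}
y_i=\sum_{j\in\Inf_t}\lambda_{ij},\qquad
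x_i=\ind_{\{(i,t+1)\notin Z\}}\sum_{j\in\Free_t}\lambda_{ij}.
\end{equation*}
Each susceptible $i$ with $y_i>0$ is protected independently with probability $1-x_i/y_i$. The set $\Free_{t+1}$ consists of those $i\in\Inf_{t+1}$ that were not ringed at time $t$ and have $(i,t+1)\notin Z$. From time $T$ on, all susceptible nodes are protected.

\begin{lem}[Cost of a Cordon Policy] \label{lem:cost}
Let $Z$ be a cordon, let $0\leq w\leq\delta$, and let $\Inf_0\subseteq A$. At severity $s$, the cordon policy satisfies
\begin{equation*}
\bE\Big[\sum_{t=0}^\infty(\Cost_t+w|\Inf_t|)\Big]\leq3(1+R)\varphi_s(Z).
\end{equation*}
\end{lem}

\begin{pf}
For $F\subseteq\Nodes$, let $g_i(F)=1$ if $i\in F$, and $g_i(F)=\sum_{j\in F}\lambda_{ij}$ otherwise. For sets $F_0,\dots,F_T$, define
\begin{equation*}
G(F)=|F_T|+\sum_{t<T}\Big(w|F_t|+\sum_{i:(i,t+1)\in Z}g_i(F_t)\Big).
\end{equation*}
Since $\Lambda_i\leq1$, the function $G$ is non-decreasing in each $F_t$. Put $Y_t=\{i:(i,t)\in Y(Z)\}$. The values $\sigma_\nu$ of the links with head $(i,t+1)$ sum to $1$, so $\varphi_s(Z)=\bE[G(Y)]$. We bound the cost in terms of $G(\Free)$, and then compare $\Free$ with $Y$.

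\paragraph*{Accounting}
Given the past, the expected cost of protecting a susceptible node $i$ at a time $t<T$ is at most
\begin{equation*}
y_i-x_i=\sum_{j\text{ ringed}}\lambda_{ij}+\ind_{\{(i,t+1)\in Z\}}\,g_i(\Free_t).
\end{equation*}
The last term is a summand of $G(\Free)$, as is the infection cost $w|\Free_t|$ of the free nodes.

Regard the nodes of $\Free_T$ as ringed from time $T$ on. All remaining costs can then be charged to ringed nodes, with node $j$ paying at most $w+\sum_i\lambda_{ij}\leq\delta(1+R)$ per step. Once ringed, a node remains so for $1/\delta_s\leq3/\delta$ steps on average. Each such spell thus costs at most $3(1+R)$ in expectation.

A spell begins only if $j\in\Free_t$ and $(j,t+1)\in Z$, or if $j\in\Free_T$. Each of these events contributes its own summand $1$ to $G(\Free)$, which we have not yet used. The expected total cost is therefore at most $3(1+R)\bE[G(\Free)]$.

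\paragraph*{Domination}
We couple the processes inductively so that $\Free_t\subseteq Y_t$ for $t\leq T$. This holds at $t=0$. Given the past, each process updates its nodes independently, so it suffices to compare probabilities at one node $i$.

If $(i,t+1)\in Z$ or $i$ is ringed, then $i\notin\Free_{t+1}$. Suppose neither holds. If $i\in\Free_t$, then $i$ stays in each process with probability $1-\delta_s$. If $i$ is susceptible and $y_i=0$, it cannot enter $\Free_{t+1}$. If $i$ is susceptible and $y_i>0$, then by concavity it enters $\Free_{t+1}$ with probability
\begin{equation*}
\frac{x_i}{y_i}\big(1-e^{-(1+s)y_i}\big)\leq1-e^{-(1+s)x_i}.
\end{equation*}
The right side is the probability that a contact link from some $j\in\Free_t\subseteq Y_t$ to $(i,t+1)$ is marked, which puts $i$ in $Y_{t+1}$. So the coupling exists, and $\bE[G(\Free)]\leq\varphi_s(Z)$.
\end{pf}

To respect \eqref{eq:supply}, we run cordon policies in campaigns. Take $A=\Nodes$ and $w=0$, a cordon $Z$ with horizon $T$, and an integer $M\geq1$. A \emph{campaign} protects nobody for $MT$ steps. It then runs the cordon policy, with the clock reset to zero, for $21T$ steps. If an action would raise the campaign's spending above $BMT$, it is not taken, and nobody is protected for the rest of the campaign. Any succession of campaigns is feasible.

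Let $H\triangleq\ln(n+1)/\delta$, which is the time scale on which $n$ infections all end. Note that $H>2$. Let $p_s(T)$ be the probability that the uncontrolled epidemic started from $\Nodes$ is extinct at time $T$.

\begin{lem}[Failure of a Campaign] \label{lem:campaign}
Let $T\geq H$. From any state, the probability that infection remains at the end of a campaign is at most
\begin{equation*}
\min\Big\{1-p_s(T),\ \frac{3(1+R)\varphi_s(Z)}{BMT}+\frac1{50}\Big\}.
\end{equation*}
\end{lem}

\begin{pf}
The first bound follows from the idle phase and monotonicity. For the second, consider the cordon policy run without a spending limit. Lemma \ref{lem:cost} and Markov's inequality bound the probability that it spends more than $BMT$. It allows no new infection after time $T$, and one of at most $n$ infections survives $20H$ or more further steps with probability at most
\begin{equation} \label{eq:tail}
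ne^{-20H\delta/3}\leq(n+1)^{-17/3}<1/50.
\end{equation}
If neither event occurs, the campaign succeeds.
\end{pf}

\subsection{Characterizing the Optimal Elimination Time} \label{subsec:char}

The following quantity involves no control problem:
\begin{equation*}
\Theta_s\triangleq\min\big\{T\in\mathbb{N}:T\geq H,\ p_s(T)\geq\tfrac12e^{-BT}\big\}.
\end{equation*}
It is essentially the first time at which the accumulated supply $BT$ matches $\ln(1/p_s(T))$.

\begin{theorem}[Optimal Elimination Time] \label{thm:char}
Under Assumptions \ref{as:step} and \ref{as:cost}, for every graph, every $B>0$ and all $0\leq s<s+\eps\leq1$,
\begin{equation*}
\frac{\Theta_s}{7\kappa}\ \leq\ T_s^*\ \leq\ \frac{70(1+R)}{\eps}\,\Theta_{s+\eps}.
\end{equation*}
\end{theorem}

\begin{pf}
The two bounds need separate arguments.

\paragraph*{Lower bound}
Take a feasible policy with $\bE[\tau]=m<\infty$. The time $\tau$ is at least the maximum of $n$ independent geometric recovery times. Each dominates an exponential variable of rate $-\ln(1-\delta)\leq2\delta$. Hence
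\begin{equation} \label{eq:mH}
m\geq\frac1{2\delta}\sum_{k=1}^n\frac1k\geq\frac H2>1.
\end{equation}
Put $T=\lceil2m\rceil$, so that $H\leq T\leq3m$ and $\Pr(\tau\leq T)\geq1/2$.

Fix the policy's internal randomness, and consider a trajectory $\Inf_0,\dots,\Inf_T$ of positive probability under the policy. Its probability without control equals its probability under the policy multiplied by
\begin{equation*}
\exp\Big(-(1+s)\sum_{t<T}\sum_{i\in\Pro_t}\sum_{j\in\Inf_t}\lambda_{ij}\Big)\geq e^{-2\kappa BT},
\end{equation*}
where we used \eqref{eq:supply}. Summing over extinct trajectories and averaging over the internal randomness gives $p_s(T)\geq\frac12e^{-2\kappa BT}$. Since $p_s$ is non-decreasing in $T$, we get $\Theta_s\leq\lceil2\kappa T\rceil\leq7\kappa m$.

\paragraph*{Upper bound}
Put $T=\Theta_{s+\eps}$. If $BT\leq1$, then $p_s(T)\geq p_{s+\eps}(T)\geq1/(2e)$, and protecting nobody gives $\bE[\tau]\leq6T$.

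Suppose that $BT>1$, and take $A=\Nodes$ and $w=0$. If the epidemic defined by $\omega_{s+\eps}$ is extinct at time $T$, then $Z(\omega_u)$ is a cordon for all $u\leq s+\eps$. Let $Z$ be a cordon of least flux. Lemma \ref{lem:exp} gives $p_{s+\eps}(T)e^{\eps\varphi_s(Z)}\leq1$, so
\begin{equation*}
\varphi_s(Z)\leq(BT+\ln2)/\eps\leq2BT/\eps.
\end{equation*}
Repeat the campaign for $Z$ with $M=\lceil24(1+R)/\eps\rceil$. By Lemma \ref{lem:campaign}, each repetition fails with conditional probability at most $1/4+1/50<1/3$. Thus $\bE[\tau]\leq\frac32(M+21)T\leq70(1+R)T/\eps$.
\end{pf}

\subsection{Efficiently Computing Good Cordons} \label{subsec:computing}

The preceding proof relies on an event that may be exponentially rare, so it does not tell us how to find a cordon. We now force that event to occur by editing a typical sample.

A \emph{cut} of $\omega_u$ is a set of contact and toll marks whose removal leaves no path from a source to $\dagger$. Let $K_u$ be the least size of a cut. It is finite and non-decreasing in $u$.

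A minimum cut is found by one maximum-flow computation on a graph of size $O((n+|\Edges|)T)$. Replace each marked link by a new vertex, with arcs of infinite capacity from the tails and one arc to the head. The capacity of the last arc is infinite for a persistence link, and is the number of marks otherwise.

We first note that every policy produces a cut.

\begin{lem}[Policies Give Cuts] \label{lem:cut}
Any policy at severity $s$ with $\Inf_0=A$ can be coupled with $\omega_s$ so that $K_s\leq N+N'$. Here $N'$ is the number of toll marks at infected sites, $N\geq 0$, and
\begin{align*}
\bE[N]&\leq2\kappa\,\bE\Big[\sum_{t<T}\Cost_t\Big],\\
\bE[N']&\leq2\,\bE\Big[|\Inf_T|+w\sum_{t<T}|\Inf_t|\Big].
\end{align*}
\end{lem}

\begin{pf}
Let $i\in\Inf_{t+1}$ exactly when $i\notin\Pro_t$ and some marked link with head $(i,t+1)$ has an infected tail. This process has the correct law. Let $N$ count the marks on contact links from $j\in\Inf_t$ to $i\in\Pro_t$, for $t<T$.

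Remove the marks counted by $N$ and $N'$. Every remaining arc out of an infected site ends at an infected site, so the removed marks form a cut. The pair $(\Inf_t,\Pro_t)$ is independent of the marks on links from time $t$ to time $t+1$, and the toll marks are independent of the whole trajectory. The bounds follow from $1+s\leq2$ and $\lambda_{ij}\leq\kappa c_{ij}$.
\end{pf}

The converse is the heart of the paper. Given $A$, $T$, $w$, $s$ and $\eps$, we draw a \emph{sampled cordon} as follows.
\begin{enumerate}
\item Sample the number of marks of $\omega_{s+\eps}$ on each link.
\item Using only these numbers, compute a minimum cut $D$.
\item Sample the labels of the marks, and an independent $u$ uniform on $[s,s+\eps/2]$.
\item Return $\hat Z=Z(\omega_u\setminus D)$.
\end{enumerate}
The output is always a cordon. The procedure takes time polynomial in $n$ and $T$, counting a draw from a standard distribution as one operation. Given the labeled marks, the mean of $\varphi_s(\hat Z)$ is $2J/\eps$, where
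\begin{equation*}
J\triangleq\int_s^{s+\eps/2}\varphi_s(Z(\omega_u\setminus D))\,du.
\end{equation*}
The cut $D$ is tailored to one outbreak, whereas the flux measures performance against a fresh one. Nevertheless, the size of the first controls the second.

\begin{lem}[One Sample Suffices] \label{lem:sample}
We have $\bE[\exp(J-\ell K_{s+\eps})]\leq1$. Consequently,
\begin{equation*}
\bE[\varphi_s(\hat Z)]\leq\frac{2\ell}{\eps}\bE[K_{s+\eps}],\quad
\Pr(J>\ell K_{s+\eps}+3)<\frac1{20}.
\end{equation*}
\end{lem}

\begin{pf}
Put $b=s+\eps/2$, and let $E$ be the event that every mark of $D$ has a label above $b$. Condition on the numbers drawn in the first step. These determine $D$, and the labels are then independent. A contact or toll mark has a label above $b$ with probability
\begin{equation*}
\frac{\eps/2}{1+s+\eps}\geq\frac\eps4=e^{-\ell}.
\end{equation*}
So $E$ has conditional probability at least $e^{-\ell|D|}$. Moreover, $E$ is conditionally independent of $J$, which involves only the labels of marks outside $D$. Hence
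\begin{equation*}
\bE[e^{J-\ell|D|}]\leq\bE[\ind_E\,e^J].
\end{equation*}
On $E$, we have $\omega_u\setminus D=\omega_u$ for all $u\leq b$, and $Z(\omega_b)$ is a cordon. The right side is therefore at most $1$ by Lemma \ref{lem:exp}. Since $|D|=K_{s+\eps}$, the first claim follows. The others follow from Jensen's and Markov's inequalities, with $e^{-3}<1/20$.
\end{pf}

\subsection{Performance of the Controllers} \label{subsec:perf}

Our controller for \eqref{prog:time} runs campaigns $k=0,1,2,\dots$ in succession. Campaign $k$ has horizon $T_k=2^k\lceil H\rceil$ and $M=\lceil6144\,\Gamma\rceil$. It uses a fresh sampled cordon with $A=\Nodes$ and $w=0$, drawn at the end of its idle phase. We have not tried to optimize constants.

\begin{theorem}[Near-Optimal Elimination] \label{thm:alg}
Let Assumptions \ref{as:step} and \ref{as:cost} hold, let $B>0$, and let $0\leq s<s+\eps\leq1$. This controller is feasible, and its computation up to time $t$ is polynomial in $n$ and $t$. At severity $s$, from any initial state,
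\begin{equation*}
\bE[\tau]\leq C\,\Gamma\,T^*_{s+\eps},
\end{equation*}
where $C$ is an absolute constant.
\end{theorem}

\begin{pf}
Feasibility holds for any succession of campaigns. By time $t$, the controller has drawn $O(\log t)$ cordons, each with horizon at most $t$.

Let $U_s$ be the least integer $U\geq H$ such that
\begin{equation} \label{eq:U}
\Pr(K_s\leq32\kappa BT)\geq7/8\quad\text{for every horizon }T\geq U.
\end{equation}
Take a feasible policy with $\Inf_0=\Nodes$ and $\bE[\tau]=m$, and let $T\geq16m$. In Lemma \ref{lem:cut}, we have $N'=0$ unless $\tau>T$, and $\bE[N]\leq2\kappa BT$. By Markov's inequality, each of the events $\{\tau>T\}$ and $\{N>32\kappa BT\}$ has probability at most $1/16$. Together with \eqref{eq:mH}, this gives $U_s\leq\lceil16m\rceil\leq 17m$. So at every severity,
\begin{equation} \label{eq:UT}
U_s\leq17\,T_s^*.
\end{equation}

We claim that a campaign with horizon $T\geq U_{s+\eps}$ fails with probability at most $1/3$, whatever happened before it. Put $d=32\kappa BT$.

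Suppose first that $d<1$. Then $\Pr(K_{s+\eps}\geq1)\leq1/8$. If the epidemic defined by $\omega_{s+\eps}$ is alive at time $T$, then an infected site carries a toll mark with probability at least $1-e^{-1}>1/2$, and this forces $K_{s+\eps}\geq1$. So $1-p_s(T)\leq1-p_{s+\eps}(T)\leq1/4$, and the claim follows from Lemma \ref{lem:campaign}.

Suppose now that $d\geq1$, so that $\ell d+3\leq4\ell d$. By \eqref{eq:U} and Lemma \ref{lem:sample}, we have $J\leq4\ell d$ except with probability at most $1/8+1/20$. Given that $J\leq4\ell d$, the mean flux of $\hat Z$ is at most $8\ell d/\eps$. By Lemma \ref{lem:campaign}, the failure probability is at most
\begin{equation*}
\frac18+\frac1{20}+\frac{768\,\Gamma}{M}+\frac1{50}<\frac13.
\end{equation*}
This proves the claim.

Let $k_0$ be the first index with $T_{k_0}\geq U_{s+\eps}$, so that $T_{k_0}\leq2U_{s+\eps}$. The earlier horizons sum to at most $T_{k_0}$. Hence
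\begin{align}
\bE[\tau]&\leq(M+21)T_{k_0}\Big(1+\sum_{r\geq0}(2/3)^r\Big)\nonumber\\
&\leq8(M+21)U_{s+\eps}. \label{eq:tauU}
\end{align}
Applying \eqref{eq:UT} at severity $s+\eps$ completes the proof.
\end{pf}

For \eqref{prog:weighted}, a single minimum cut is enough. If $w>\delta$, then protecting all susceptible nodes costs at most $|A|(w+\delta R)/\delta_s$, while $V_s(A)\geq|A|w/\delta_s$. That policy is then within a factor $1+R$ of optimal. The difficult case is small $w$, where resources are expensive and it may be best to tolerate infection for a long time.

\begin{theorem}[Infinite-Horizon Control] \label{thm:weighted}
Let Assumptions \ref{as:step} and \ref{as:cost} hold, let $0<w\leq\delta$, and let $0\leq s<s+\eps\leq1$. Draw $T$ uniformly from $\{1,\dots,\lceil1/w\rceil\}$, draw one sampled cordon for $A=\Inf_0$, and run its cordon policy. The cordon is computed in time polynomial in $n$ and $1/w$, and at severity $s$,
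\begin{equation*}
\bE\Big[\sum_{t=0}^\infty(\Cost_t+w|\Inf_t|)\Big]\leq24\,\Gamma\,V_{s+\eps}(A).
\end{equation*}
\end{theorem}

\begin{pf}
Let $L_s$ be the mean of $K_s$, averaged also over $T$. Take any policy with expected cost $v$ at severity $s$. The average of $\bE|\Inf_T|$ over $T$ is at most $w\sum_t\bE|\Inf_t|\leq v$. Lemma \ref{lem:cut} then gives $L_s\leq2\kappa v+2v$. So at every severity,
\begin{equation} \label{eq:LV}
L_s\leq4\kappa V_s(A).
\end{equation}
By Lemmas \ref{lem:cost} and \ref{lem:sample}, the expected cost of our policy is at most
\begin{equation} \label{eq:costL}
6(1+R)\ell\,L_{s+\eps}/\eps.
\end{equation}
It remains to apply \eqref{eq:LV} at severity $s+\eps$.
\end{pf}

\begin{remark}[On the Value of Information]
The proofs use competing policies only through $K_{s+\eps}$. This is the cost to a planner who knows every future transmission and recovery, and who pays one unit per mark removed. The guarantees thus extend to benchmarks defined by that planner, as in \eqref{eq:tauU} and \eqref{eq:costL}. Our controllers use far less information. The cordon is fixed before it is run, and each node consults only its own state, the states of its neighbors and, in a campaign, whether the spending limit has been reached.
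\end{remark}

The margin matters only where a small change in severity changes the benchmark greatly. This cannot happen at many severities.

\begin{theorem}[No Margin at Most Severities] \label{thm:most}
Let Assumptions \ref{as:step} and \ref{as:cost} hold, and fix $\gamma\in(0,1)$. For problem \eqref{prog:time}, put $Q=21+2nR/B$. For problem \eqref{prog:weighted} with $w\leq\delta$, put $Q=12\kappa(1+R)/w$. Take $\eps=\gamma/(2\ln Q)$. Then for all $s\in[0,1]$ outside a set of measure at most $\gamma$, the corresponding controller is within a factor $O(\Gamma)$ of the optimum at the \emph{same} severity $s$. For fixed $\gamma$, this factor is $O(\kappa(1+R)\ln Q\,\ln\ln Q)$.
\end{theorem}

\begin{pf}
Let $f(s)=U_s$ for the first problem and $f(s)=L_s$ for the second. Both are non-decreasing, because $K_s$ is. We check that $f(1)\leq Qf(0)$.

For the first problem, apply Lemma \ref{lem:cut} to the policy that protects all susceptible nodes. It spends at most $3nR$ on average. By \eqref{eq:tail} and Markov's inequality, the inequality in \eqref{eq:U} holds once $T\geq20H+3nR/B$. So $U_1\leq21H+3nR/B$, while $U_0\geq H>2$. For the second problem, the same policy and \eqref{eq:LV} give $L_1\leq12\kappa(1+R)|A|$. Every cut contains the toll marks at the sources, so $L_0\geq w|A|$.

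It follows that
\begin{equation*}
\int_0^{1-\eps}\ln\frac{f(s+\eps)}{f(s)}\,ds=\int_{1-\eps}^1\ln f-\int_0^\eps\ln f\leq\frac\gamma2.
\end{equation*}
The integrand on the left is non-negative, so it exceeds $1$ on a set of measure at most $\gamma/2$. Discard this set and the interval $(1-\eps,1]$. For the remaining $s$ we have $f(s+\eps)\leq e f(s)$. The result now follows from \eqref{eq:UT} and \eqref{eq:tauU}, or from \eqref{eq:LV} and \eqref{eq:costL}.
\end{pf}

\section{Two Examples} \label{sec:example}

We now show that both factors in the upper bound of Theorem \ref{thm:char} are needed. In this section, $c$ and all implied constants are positive and absolute.

\begin{prop}[Sharpness] \label{prop:sharp}
Among instances satisfying Assumptions \ref{as:step} and \ref{as:cost} with $\kappa=1$, the following hold.
\begin{enumerate}
\item[(a)] For every $\eps\in(0,1/2]$, some instance with $R\leq2$ has $T_0^*\geq c\,\Theta_\eps/\eps$.
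\item[(b)] For every $R\geq2$, some instance has $T_0^*\geq c\,\Theta_1R/\ln R$.
\end{enumerate}
\end{prop}

Since $\Theta_0\leq\Theta_\eps$, part (a) also shows that $T_0^*/\Theta_0$ is unbounded over instances with $\kappa=1$ and $R\leq2$. So the margin cannot be dropped from Theorem \ref{thm:char}.

\medskip
\begin{pf}
For (a), take the complete graph with $\delta=1/4$, $c_{ij}=\lambda_{ij}=(1+\eps)/(4n)$ and $B=\sqrt n$. Let $n$ be large in terms of $\eps$, and write $k_t=|\Inf_t|$.

\paragraph*{Control is slow}
Consider a feasible policy at severity $0$. If $k_t\leq\eps n/4$, the expected number of new infections without protection is at least
\begin{equation*}
(1+\eps)(1-\eps/4)^2\,\delta k_t\geq\delta k_t.
\end{equation*}
Protection lowers this number by at most $\Cost_t$. So, given the past and the action, the mean of $k_{t+1}$ is at least $k_t-\Cost_t$. For any value of $k_t$, that mean is at least $3k_t/4$.

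Let $T=\lfloor\eps\sqrt n/16\rfloor$. The deviations of $k_{t+1}$ from these conditional means sum to a martingale, whose variance at time $T$ is at most $nT/4$. By Doob's inequality, its absolute value stays below $\eps n/16$ up to time $T$ with probability $1-o(1)$. On that event, consider the last $t\leq T$ with $k_t>\eps n/4$. Either $t=T$, or
\begin{equation*}
k_T>3\eps n/16-BT-2\eps n/16\geq0.
\end{equation*}
In both cases $\tau>T$. Hence $T_0^*\geq\eps\sqrt n/32$.

\paragraph*{Spontaneous extinction is not too rare}
At severity $\eps$, the pairwise hazard is $\alpha/n$, where $\alpha=(1+\eps)^2/4\leq\delta_\eps+\eps$. Without control, Jensen's inequality shows that $\rho_t=\bE[k_t]/n$ satisfies
\begin{equation*}
\rho_{t+1}\leq\rho_t(1+\eps-\rho_t/4).
\end{equation*}
So $\rho_{t_0}\leq8\eps$ for some $t_0=O(\eps^{-1}\ln(1/\eps))$.

Define a second process by replacing $\alpha$ with $\alpha'=(1-\eps)\delta_\eps$ from time $t_0$ on. In it, $\bE[k_{t+1}]\leq(1-\eps\delta_\eps)\bE[k_t]$ for $t\geq t_0$. It therefore has $\sum_{t\geq t_0}\bE[k_t]=O(n)$, and it is extinct by a time $t_1=O(\eps^{-1}\ln n)$ with probability at least $1/2$.

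The relative entropy of Bernoulli$(q')$ with respect to Bernoulli$(q)$ is at most $(q-q')^2/(q(1-q))$. Since $0\leq\alpha-\alpha'\leq2\eps$, each susceptible node contributes $O(\eps^2k_t/n)$ per step after $t_0$. By the chain rule, the relative entropy of the second process with respect to the first, up to time $t_1$, is $O(\eps^2n)$. Data processing gives
\begin{equation*}
\tfrac12\ln(1/p_\eps(t_1))\leq O(\eps^2n)+\ln2.
\end{equation*}
Thus $\Theta_\eps=O(\eps^2\sqrt n)$, which proves (a).

\paragraph*{Two nodes}
For (b), take $n=2$, both hazards and both costs equal to $1/2$, and $B=\delta=1/(2R)$. Since $p_1(T)\geq(\delta/e)^2$ for $T\geq1$, we have $\Theta_1=O(R\ln R)$.

Consider a feasible policy at severity $0$ over $T$ steps. Call a step \emph{single} if it starts with exactly one infected node. By \eqref{eq:supply}, at most $2\delta T$ single steps use protection. Every other single step leads to two infected nodes with probability $(1-\delta)(1-e^{-1/2})>1/4$. Each such return is preceded by its own move from two infected nodes to one, and there are at most $2\delta T$ of these moves on average. So the expected number of single steps is at most $10\delta T$, and
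\begin{equation*}
\Pr(\tau\leq T)\leq\delta^2T+\delta\cdot10\delta T=11\delta^2T.
\end{equation*}
Taking $T=\lfloor1/(22\delta^2)\rfloor$ gives $T_0^*\geq1/(44\delta^2)=R^2/11$.
\end{pf}

\section{Conclusions and Future Work} \label{sec:conclude}

We have shown that, under Assumptions \ref{as:step} and \ref{as:cost}, the time needed to eliminate an $SIS$ epidemic with a storable supply of protection is governed by how unlikely the epidemic is to die out unaided. A schedule that nearly attains this time can be read off from minimum cuts in simulated outbreaks. Both statements hold on every graph, up to a margin in severity and factors depending on that margin, on $R$ and on $\kappa$.

Several questions remain. Our arguments use monotonicity, which can fail for the general phase-type recovery laws of \cite{WP}, and we do not treat those laws. We also do not treat a cap on the spending in each single step, which is the natural constraint for resources that cannot be stored. Finally, Proposition \ref{prop:sharp} limits the comparison with spontaneous extinction, but it does not limit all efficient controllers. A guarantee that does not depend on $R$ would be valuable for networks with large hubs.

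\begin{thebibliography}{99}
\bibitem{Nowzari} C. Nowzari, V. M. Preciado, and G. J. Pappas, ``Analysis and control of epidemics: A survey of spreading processes on complex networks,'' \emph{IEEE Control Systems Magazine}, vol. 36, no. 1, 2016.

\bibitem{DOT14} K. Drakopoulos, A. Ozdaglar, and J. N. Tsitsiklis, ``An efficient curing policy for epidemics on graphs,'' \emph{IEEE Trans. Network Science and Engineering}, vol. 1, no. 2, 2014.

\bibitem{DOT17} K. Drakopoulos, A. Ozdaglar, and J. N. Tsitsiklis, ``When is a network epidemic hard to eliminate?'' \emph{Mathematics of Operations Research}, vol. 42, no. 1, 2017.

\bibitem{Scaman} K. Scaman, A. Kalogeratos, and N. Vayatis, ``Suppressing epidemics in networks using priority planning,'' \emph{IEEE Trans. Network Science and Engineering}, vol. 3, no. 4, 2016.

\bibitem{Yi} Y. Yi, L. Shan, S. Wang, P. E. Par\'e, and K. H. Johansson, ``Dynamic curing and network design in SIS epidemic processes,'' arXiv:2211.06028, 2022.

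\bibitem{Saha} S. Saha, A. Adiga, B. A. Prakash, and A. Vullikanti, ``Approximation algorithms for reducing the spectral radius to control epidemic spread,'' arXiv:1501.06614, 2015.

\bibitem{Babay} A. Babay, M. Dinitz, A. Srinivasan, L. Tsepenekas, and A. Vullikanti, ``Controlling epidemic spread using probabilistic diffusion models on networks,'' arXiv:2202.08296, 2022.

\bibitem{KM} A. Koochakzadeh and J. G. Makin, ``Shared reusable protection in household networks: Exact epidemic persistence exponents,'' arXiv:2612.00447, 2026.

\bibitem{WP} N. J. Watkins and G. J. Pappas, ``Control of generalized discrete-time SIS epidemics via submodular function minimization,'' arXiv:1808.05239, 2018.

\bibitem{Harris} T. E. Harris, ``Additive set-valued Markov processes and graphical methods,'' \emph{Annals of Probability}, vol. 6, no. 3, 1978.

\bibitem{DCT} H. Duminil-Copin and V. Tassion, ``A new proof of the sharpness of the phase transition for Bernoulli percolation and the Ising model,'' \emph{Communications in Mathematical Physics}, vol. 343, 2016.

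\bibitem{Diskin} S. Diskin, P. Easo, R. Ramanan Radhakrishnan, B. Sudakov, and V. Tassion, ``Supercritical sharpness of percolation,'' arXiv:2603.03257, 2026.

\bibitem{ACCFR} M. Aizenman, J. T. Chayes, L. Chayes, J. Fr\"ohlich, and L. Russo, ``On a sharp transition from area law to perimeter law in a system of random surfaces,'' \emph{Communications in Mathematical Physics}, vol. 92, 1983.

\bibitem{Todorov} E. Todorov, ``Efficient computation of optimal actions,'' \emph{Proceedings of the National Academy of Sciences}, vol. 106, no. 28, 2009.

\bibitem{BSS} D. B. Brown, J. E. Smith, and P. Sun, ``Information relaxations and duality in stochastic dynamic programs,'' \emph{Operations Research}, vol. 58, no. 4, 2010.

\bibitem{GPRS} A. Gupta, M. P\'al, R. Ravi, and A. Sinha, ``Boosted sampling: Approximation algorithms for stochastic optimization,'' in \emph{Proc. ACM Symposium on Theory of Computing}, 2004.
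\end{thebibliography}

\end{document}
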